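# The width of saddle representations of positively homogeneous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saddle representation expresses a positively homogeneous function on $\mathbb R^n$ as both the inf-sup and the sup-inf of one two-index family of linear functions. Its width is the supremum of the numbers of distinct linear functions in its rows and columns. We show that every continuous positively homogeneous function has a saddle representation in which each of these numbers is finite. They can be made uniformly bounded if and only if the function is piecewise linear. For every piecewise linear function with $k\ge2$ distinct gradients, the least width lies between $1+\log_6k$ and $10n^3\log_2(24n)\log_2k$, so it has exact order $\log k$ in each fixed dimension. An example shows that the coefficient of $\log_2 k$ in such an upper bound must be at least $(n-1)/\log_2(6n)$.

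**Keywords** Positively homogeneous functions · Saddle representation · Piecewise linear functions · Cross-intersecting families · Lower bounds

**Mathematics Subject Classification** 49J52 · 05D05 · 52C35

## 1 Introduction

First order conditions in nonsmooth optimization usually require one to check the sign of a positively homogeneous (p.h.) function. A standard approach, going back to Demyanov and Rubinov [7], writes the function as an infimum of suprema, or a supremum of infima, of linear functions. Gorokhovik and Trafimovich [10] proved that for a continuous p.h. function one two-index family can serve in both formulas. They called this a saddle representation. They also showed that the family can be taken bounded for Lipschitz continuous functions, of the form $b_s-c_i$ for difference sublinear functions, and finite for piecewise linear functions. In [10, Remark 2] they point out the interest of making such representations small.

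This paper asks how small the inner suprema and infima can be made. When the two formulas may use different families, $n+1$ linear functions in each inner operation always suffice on $\mathbb R^n$. Bounds depending only on the dimension are also known for linear combinations of maxima [14, 20]. In a saddle representation, however, each row shares an entry with each column, and this changes the answer.

We first strengthen Theorems 1 and 2 of [10] by making every row and every column a finite set. We then show that their sizes cannot be bounded unless the function is piecewise linear. The main result, Theorem 4, states that in a fixed dimension the best bound is of order $\log k$ for *every* piecewise linear function with $k\ge2$ gradients. By comparison, families of the form $b_s-c_i$ always need at least $\sqrt k$ vectors in some row or column. Families made of the function's own gradients, as in the max-min formulas of [11, 17], can need $k$. The constant in our upper bound is polynomial in $n$, and Theorem 5 shows that it must grow almost linearly. To our knowledge, this measure of saddle representations has not been studied before.

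## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. Following [10], a family $\{a_{is}\in\mathbb R^n\mid i\in I,\ s\in S\}$ provides a *saddle representation* of $p:\mathbb R^n\to\mathbb R$ if
$$
p(x)=\inf_{i\in I}\sup_{s\in S}\langle a_{is},x\rangle=\sup_{s\in S}\inf_{i\in I}\langle a_{is},x\rangle\qquad\forall\,x\in\mathbb R^n .
$$
Its *rows* and *columns* are the sets
$$
A_i=\{a_{is}\mid s\in S\},\qquad B_s=\{a_{is}\mid i\in I\},
$$
so repeated entries are counted once. The *width* of the representation is the supremum of all $|A_i|$ and $|B_s|$. We denote by $w(p)$ the least width of a saddle representation of $p$.

For a nonempty finite set $A\subset\mathbb R^n$ put
$$
\varphi_A(x)=\max_{a\in A}\langle a,x\rangle,\qquad \psi_A(x)=\min_{a\in A}\langle a,x\rangle .
$$
If all rows and columns are finite, then $p=\inf_i\varphi_{A_i}=\sup_s\psi_{B_s}$. In that case $p\ge0$ if and only if $0\in\operatorname{conv}A_i$ for all $i$, and $p\le0$ if and only if $0\in\operatorname{conv}B_s$ for all $s$. The width bounds the number of vectors in each of these tests.

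A continuous function $p$ is *piecewise linear* if it is linear on each of finitely many solid convex cones covering $\mathbb R^n$. The vectors defining these linear functions are its *gradients*. We write $G(p)$ for the set of gradients and $k(p)=|G(p)|$. A function obtained from finitely many linear functions by maxima and minima is piecewise linear, and its gradients are among theirs [11].

We use three known facts.

**Proposition 1** ([7, 18]; see [10, Proposition 1 and the proof of Theorem 1]). *A continuous p.h. function on $\mathbb R^n$ is the infimum of its real-valued sublinear majorants and the supremum of its real-valued superlinear minorants. For any such majorant $\varphi$ and minorant $\psi$ there is a vector $a$ with $\psi\le\langle a,\cdot\rangle\le\varphi$.*

**Proposition 2** (Bollobás [3]). *Let $X_1,\dots,X_N$ have at most $\alpha$ elements each, and let $Y_1,\dots,Y_N$ have at most $\beta$ elements each. If $X_u\cap Y_v=\emptyset$ exactly when $u=v$, then $N\le\binom{\alpha+\beta}{\alpha}$.*

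**Proposition 3** (Steinitz; see [6]). *A set that positively spans $\mathbb R^d$ has a subset of at most $2d$ vectors that positively spans $\mathbb R^d$.*

For $x\neq0$, the subdifferential at the origin of a sublinear function $\varphi$ is contained in a simplex lying in the halfspace $\{a\mid\langle a,x\rangle\le\varphi(x)\}$. By Proposition 1, a continuous p.h. function is therefore an infimum of functions $\varphi_A$ with $|A|\le n+1$. Likewise, it is a supremum of functions $\psi_B$ with $|B|\le n+1$. These sets $A$ and $B$ need not meet.

Two nonempty families $\mathcal A,\mathcal B$ of finite sets are *cross-intersecting* if $A\cap B\ne\emptyset$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be cross-intersecting families in $\mathbb R^n$, and suppose that*
$$
\inf_{A\in\mathcal A}\varphi_A\le p\le\sup_{B\in\mathcal B}\psi_B. \tag{1}
$$
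*Then any choice of $a_{AB}\in A\cap B$ provides a saddle representation of $p$. The row indexed by $A$ is contained in $A$, and the column indexed by $B$ is contained in $B$.*

*Proof.* For every $x$,
$$
\sup_B\psi_B(x)\le\sup_B\inf_A\langle a_{AB},x\rangle\le\inf_A\sup_B\langle a_{AB},x\rangle\le\inf_A\varphi_A(x).
$$
By (1), all four terms equal $p(x)$. ∎

## 3 Main results

We begin by replacing halfspaces with short lists of points. On a segment this is the familiar dyadic construction of 2-hop labels for a path (see [5] for such labels).

**Lemma 2.** *Let $Q\subset\mathbb R^n$ be a solid convex polytope with $E$ edges. To each closed halfspace $\Pi$ and each integer $m\ge0$ one can assign a set $N(Q,\Pi,m)\subset Q$ so that:*

*(a) it has at most $E(m+2)$ points;*

*(b) each of its points is within distance $2^{-m}\operatorname{diam}Q$ of $\Pi$;*

*(c) if $Q\cap\Pi\cap\Pi'\ne\emptyset$, then $N(Q,\Pi,m)\cap N(Q,\Pi',m')\ne\emptyset$ for all $m,m'$.*

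*Proof.* Identify each edge affinely with $[0,1]$. If $\Pi$ meets the edge in $[0,\alpha]$, put $\alpha^*=2^{-m}\lceil2^m\alpha\rceil$ and list the points
$$
0\quad\text{and}\quad2^{-l}\lfloor2^l\alpha^*\rfloor,\qquad 0\le l\le m .
$$
If $\Pi$ meets the edge in $[\beta,1]$ with $\beta>0$, put $\beta^*=2^{-m}\lfloor2^m\beta\rfloor$ and list
$$
1\quad\text{and}\quad2^{-l}\lceil2^l\beta^*\rceil,\qquad 0\le l\le m .
$$
Let $N(Q,\Pi,m)$ consist of the points listed on all edges. Then (a) and (b) hold, and each vertex of $Q$ lying in $\Pi$ is listed.

To prove (c), minimize over $Q\cap\Pi'$ the linear function of which $\Pi$ is a sublevel set. The minimum is attained at a vertex of $Q\cap\Pi'$, and this vertex lies on an edge of $Q$. Thus the traces of $\Pi$ and $\Pi'$ on some edge intersect.

If both traces contain the same endpoint of the edge, we are done. Otherwise they are, in some order, $[0,\alpha]$ and $[\beta,1]$ with $0<\beta\le\alpha$. Let $l\ge0$ be the least integer for which $[\beta^*,\alpha^*]$ contains a multiple $t$ of $2^{-l}$. Then $l\le\min(m,m')$. If $l=0$, then $\beta^*=0$ or $\alpha^*=1$, and that endpoint is in both lists. If $l\ge1$, minimality makes $t$ unique. Hence $t=2^{-l}\lfloor2^l\alpha^*\rfloor=2^{-l}\lceil2^l\beta^*\rceil$ is in both lists. ∎

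**Theorem 1.** *A p.h. function $p:\mathbb R^n\to\mathbb R$ is continuous if and only if it has a saddle representation all of whose rows and columns are finite sets.*

*Proof.* Such a representation makes $p$ both an infimum and a supremum of continuous functions, so $p$ is continuous.

Conversely, let $p$ be continuous, and fix a convex polytope $Q$ containing the unit ball. For a unit vector $x$, a sublinear majorant $\varphi$ of $p$, a positive integer $j$ with $\varphi\le j\|\cdot\|$, and $m\ge0$, form the finite set
$$
A=\bigcup_{l=1}^jN(lQ,\Pi,m),\qquad\Pi=\{a\mid\langle a,x\rangle\le\varphi(x)\}.
$$
For a unit vector $y$, a superlinear minorant $\psi$, a positive integer $j'$ with $\psi\ge-j'\|\cdot\|$, and $m'\ge0$, form
$$
B=\bigcup_{l=1}^{j'}N(lQ,\Pi',m'),\qquad\Pi'=\{a\mid\langle a,y\rangle\ge\psi(y)\}.
$$
Let $\mathcal A$ and $\mathcal B$ consist of all these sets.

Proposition 1 gives a vector $a$ with $\psi\le\langle a,\cdot\rangle\le\varphi$. It lies in $\Pi\cap\Pi'$ and has norm at most $l=\min(j,j')$. Lemma 2(c), applied to $lQ$, gives $A\cap B\ne\emptyset$.

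By Lemma 2(b), $\varphi_A(x)\le\varphi(x)+2^{-m}j\operatorname{diam}Q$. Letting $m\to\infty$ and taking the infimum over $\varphi$ gives the first inequality in (1). The second follows in the same way, and Lemma 1 applies. ∎

For Lipschitz continuous functions we can keep the entries bounded and make the short rows and columns converge geometrically. Given a saddle representation and a positive integer $r$, put
$$
\overline p_r=\inf\{\varphi_{A_i}\mid |A_i|\le r\},\qquad\underline p_r=\sup\{\psi_{B_s}\mid |B_s|\le r\}.
$$
Then $\underline p_r\le p\le\overline p_r$.

**Theorem 2.** *Let $p:\mathbb R^n\to\mathbb R$ be p.h. and Lipschitz continuous with constant $L$, and let $M>L$. Then $p$ has a saddle representation with finite rows and columns such that $\|a_{is}\|\le M$ for all $i,s$, and*
$$
\overline p_r(x)-\underline p_r(x)\le32M\,2^{-r/E}\|x\|\qquad\forall\,x\in\mathbb R^n,\ r\ge2E .
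$$
*Here $E$ depends only on $n$ and $L/M$.*

*Proof.* Choose a solid convex polytope $Q$ between the balls of radii $L$ and $M$ centered at the origin. Let $E$ be its number of edges. For unit vectors $x,y$ and $m,m'\ge0$, take
$$
A=N\big(Q,\{a\mid\langle a,x\rangle\le p(x)\},m\big),\qquad B=N\big(Q,\{a\mid\langle a,y\rangle\ge p(y)\},m'\big).
$$
The functions
$$
\varphi(z)=\inf_{\lambda\ge0}\{\lambda p(x)+L\|z-\lambda x\|\},\qquad\psi(z)=\sup_{\lambda\ge0}\{\lambda p(y)-L\|z-\lambda y\|\}
$$
are a sublinear majorant and a superlinear minorant of $p$. They satisfy $\varphi(x)=p(x)$, $\psi(y)=p(y)$ and $\varphi\le L\|\cdot\|$. The vector given by Proposition 1 therefore lies in $Q$ and in both halfspaces, so $A\cap B\ne\emptyset$.

By Lemma 2(b), $\varphi_A(x)\le p(x)+2^{1-m}M$ and $\psi_B(y)\ge p(y)-2^{1-m'}M$. Thus Lemma 1 applies. The estimate follows from Lemma 2(a) with $m=m'=\lfloor r/E\rfloor-2$. ∎

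The limits of these improvements come from kernels of intersecting families. The next lemma is a version of classical results [1, 4, 8, 19]. We include a proof for completeness.

**Lemma 3.** *Let $\mathcal A,\mathcal B$ be cross-intersecting families of finite sets, with $|A|\le r$ for all $A\in\mathcal A$. Then there is a finite set $K$ such that*
$$
A\cap B\cap K\ne\emptyset\qquad\forall\,A\in\mathcal A,\ B\in\mathcal B. \tag{2}
$$
*If also $|B|\le r$ for all $B\in\mathcal B$, one can take $|K|\le(2r-1)\binom{2r-2}{r-1}\le6^{r-1}$.*

*Proof.* Call a set a *transversal* if it meets every member of $\mathcal B$. Grow a tree of sets from the root $\emptyset$ as follows. If a node $X$ is not a transversal and $|X|<r$, fix $B\in\mathcal B$ disjoint from $X$ and give $X$ the children $X\cup\{b\}$, $b\in B$. This tree is finite. Let $K$ be the union of its nodes.

Each $A\in\mathcal A$ is a transversal, so a non-transversal node contained in $A$ has a child contained in $A$. Hence $A$ contains a transversal node, which proves (2).

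Now assume that $|B|\le r$ for all $B$, and take $K$ minimal subject to (2). For each $g\in K$ there are $A_g\in\mathcal A$ and $B_g\in\mathcal B$ with $A_g\cap B_g\cap K=\{g\}$. Order $K$ uniformly at random, and consider the event that $g$ is last in $A_g\cap K$ and first in $B_g\cap K$. With $\alpha=|A_g\cap K|-1$ and $\beta=|B_g\cap K|-1$, its probability is
$$
\frac{\alpha!\,\beta!}{(\alpha+\beta+1)!}\ge\frac{((r-1)!)^2}{(2r-1)!}.
$$
If the events for $g$ and $g'$ both occur, an element of $A_g\cap B_{g'}\cap K$ shows that $g'\le g$. By symmetry $g=g'$. The events are thus disjoint, so $|K|\le(2r-1)!/((r-1)!)^2$. This bound equals $1$ for $r=1$ and is multiplied by $4+2/r\le6$ when $r$ increases by one. ∎

**Theorem 3.** *A function $p:\mathbb R^n\to\mathbb R$ is piecewise linear if and only if it has a saddle representation with finite columns and with rows of uniformly bounded finite size. The same holds with rows and columns interchanged. For such a function, with $w=w(p)$,*
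$$
k(p)\le(2w-1)\binom{2w-2}{w-1}\le6^{w-1}.
$$

*Proof.* A piecewise linear function has a saddle representation with finite index sets [10, Theorem 4]. Conversely, apply Lemma 3 to the rows and columns. By (2), $\psi_{B_s}\le\varphi_{A_i\cap K}\le\varphi_{A_i}$ for all $i,s$. Hence
$$
p=\min_{i\in I}\varphi_{A_i\cap K}, \tag{3}
$$
where only finitely many distinct functions occur. So $p$ is piecewise linear and $G(p)\subset K$. A representation of width $w$ gives the stated bound. To interchange rows and columns, consider $-p$. ∎

**Remark 1.** For $p=\|\cdot\|$ and $n\ge2$, Theorem 2 is sharp in two respects. First, $M=L=1$ is impossible, because the convex hull of each finite row must contain the unit ball. Second, convergence cannot be faster than geometric: every saddle representation satisfies
$$
\varepsilon:=\sup_{\|x\|=1}\big(\overline p_r(x)-\underline p_r(x)\big)\ge\tfrac12\,36^{1-r}.
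$$
To see this, assume $\varepsilon\le1/2$ and apply Lemma 3 to the rows and columns of size at most $r$. The minimum of $\varphi_{A_i\cap K}$ over these rows lies between $\underline p_r$ and $\overline p_r$. So each point $x$ of a fixed great circle satisfies $|\langle a,x\rangle-1|\le\varepsilon$ for some $a\in K$.

For one such $a$, write $\langle a,x\rangle=\rho\cos\theta$ on the circle, where $\rho\ge1/2$. The inequality confines $\cos\theta$ to an interval of length at most $4\varepsilon$. It therefore confines $|\theta|\in[0,\pi]$ to an interval whose length $\tau$ satisfies $2\sin^2(\tau/2)\le4\varepsilon$, whence $\tau\le\pi\sqrt{2\varepsilon}$. Covering the circle requires $6^{r-1}\sqrt{2\varepsilon}\ge1$.

We now show that the logarithmic lower bound of Theorem 3 is attained, up to a factor depending only on $n$, by every piecewise linear function. We use a search tree that finds the active gradient by linear tests. Trees of logarithmic depth are known from point location [15]. Ours follows the approach of [12, 13], which alternates a rescaling in the manner of Barthe [2] and Forster [9] with inference from large margins. We need the additional property that the tree survives small perturbations of its tests, so we give the construction in full.

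For a finite set $F\subset\mathbb R^n\setminus\{0\}$, let $P(F)\subset[0,1]^F$ be the convex hull of the indicator vectors of its linearly independent subsets. With $0\ln0=0$, put
$$
\Phi(F)=\max_{\gamma\in P(F)}\sum_{h\in F}\gamma_h(1-\ln\gamma_h)\ \ge0,\qquad\mu=\frac1{\sqrt{6n}} .
$$

**Lemma 4.** *Let $F\ne\emptyset$, $V=\operatorname{span}F$ and $d=\dim V$. Then $\Phi(F)\le n(1+\ln|F|)$. Moreover, there is a linear isomorphism $T:V\to\mathbb R^d$ such that, for every $\zeta\in\mathbb R^d\setminus\{0\}$, the set*
$$
R(\zeta)=\{h\in F\mid|\langle Th,\zeta\rangle|\ge\mu\|Th\|\,\|\zeta\|\}
$$
*satisfies $\Phi(F\setminus R(\zeta))\le\Phi(F)-\frac12$.*

*Proof.* The function $t(1-\ln t)$ increases on $[0,1]$, and independent subsets of $F$ extend to bases of $V$ within $F$. So we can choose a maximizer $\gamma$ that is a convex combination $\sum_J\lambda_J\mathbf 1_J$ of indicators of bases. Then $\sum_h\gamma_h=d$, and Jensen's inequality gives the bound on $\Phi(F)$. All $\gamma_h$ are positive, since $t(1-\ln t)$ has infinite slope at $0$.

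Compute determinants in a fixed orthonormal basis of $V$, and put
$$
f(T)=\sum_h\gamma_h\ln\|Th\|-\ln|\det T| .
$$
Hadamard's inequality gives $f(T)\ge\sum_J\lambda_J\ln|\det J|$. We may therefore choose $T$ with $f(T)\le\inf f+1/20$.

Let $\|\zeta\|=1$, $R=R(\zeta)$ and $t_h=\langle Th,\zeta\rangle/\|Th\|$. Comparing $T$ with $(\mathrm{Id}+\zeta\zeta^{\top})T$ gives
$$
\ln2-\frac1{20}\le\frac12\sum_h\gamma_h\ln(1+3t_h^2)\le(\ln2)\sum_{h\in R}\gamma_h+\frac32\mu^2d .
$$
As $\frac32\mu^2d\le\frac14$, it follows that $\sum_{h\in R}\gamma_h\ge\frac12$.

Take $\gamma'\in P(F\setminus R)$ and extend it by zeros to an element of $P(F)$. The first order condition at $\gamma$ reads $-\sum\gamma_h\ln\gamma_h\ge-\sum\gamma'_h\ln\gamma_h$. Hence
$$
\Phi(F)-\sum_h\gamma'_h(1-\ln\gamma'_h)\ge\sum_h\Big(\gamma_h-\gamma'_h+\gamma'_h\ln\frac{\gamma'_h}{\gamma_h}\Big).
$$
Each summand on the right is nonnegative, and it equals $\gamma_h$ for $h\in R$. The sum is therefore at least $\frac12$. ∎

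A *search tree* is a finite rooted binary tree with a test vector $q_v$ at each inner node $v$. The *path* of a point $x$ starts at the root, and at $v$ it turns right if $\langle q_v,x\rangle\ge0$ and left otherwise. For a subspace $V$, let $\|x\|_V$ be the length of the orthogonal projection of $x$ onto $V$.

Fix a piecewise linear function $p$ with $k=k(p)\ge2$, and put
$$
G=G(p),\qquad H=\{g-g'\mid g,g'\in G,\ g\ne g'\},\qquad\Delta=\operatorname{diam}G,\qquad\ell=\lceil\log_2(3n)\rceil .
$$
Call $x$ *regular* if $\langle h,x\rangle\ne0$ for all $h\in H$.

**Lemma 5.** *There are a search tree of depth at most $D=2n^2(\ell+2)(1+2\ln k)$, a vector $g_v$ and a subspace $V_v$ at each node, and a number $\eta>0$ with the following properties.*

*(a) At a leaf, $V_v=\{0\}$. At an inner node, $V_v$ is spanned by a nonempty subset of $H$ and contains $q_v$.*

*(b) Replace each $q_v$ by any vector of $V_v$ at distance less than $\eta$ from it. Then every regular $x$ whose path passes through $v$ satisfies*
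$$
|p(x)-\langle g_v,x\rangle|\le\Delta\|x\|_{V_v}. \tag{4}
$$

*Proof.* A *state* consists of a set $F\subset H$ and signs $\sigma_h\in\{-1,1\}$ for $h\in H\setminus F$. It determines the subspace $V=\operatorname{span}F$ and the convex set
$$
U=\{x\mid\sigma_h\langle h,x\rangle>0\ \ \forall\,h\in H\setminus F\}.
$$

We claim that some $g\in G$ satisfies $|p(x)-\langle g,x\rangle|\le\Delta\|x\|_V$ on $U$. Split $G$ into classes modulo $V$. For each class, consider the points $x\in U$ at which $p(x)=\langle g',x\rangle$ for some $g'$ in that class. These sets are closed in $U$ and cover $U$. They are disjoint, because a difference of gradients from different classes belongs to $H\setminus F$. By connectedness, one of them is all of $U$. Any $g$ in that class proves the claim.

Give the root the state $F=H$. A node whose state has $F=\emptyset$ is a leaf, labelled by $V=\{0\}$ and the vector $g$ just found. At a node whose state has $F\ne\emptyset$ we start a *block* of tests, all of whose inner nodes are labelled by $V$ and $g$.

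Take $T$ from Lemma 4, and define $z=z(x)\in\mathbb R^d$ by
$$
\langle Th,z\rangle=\langle h,x\rangle\qquad\forall\,h\in V .
$$
Then $z\ne0$ for regular $x$, and a homogeneous linear test on $z$ is a test on $x$ with vector in $V$. The block has three stages.

1. It finds the signs of $z_1,\dots,z_d$ by $d$ tests.
2. It finds an index $j^*$ maximizing $|z_j|$ by $d-1$ comparisons.
3. It locates each other ratio $|z_j|/|z_{j^*}|$ in an interval of length $2^{-\ell}$ by $\ell$ bisections.

Once the signs are known, all these tests are homogeneous and linear. The block has depth at most $n(\ell+2)$.

Fix an exit of the block. Let $Z\subset\mathbb R^d$ be the closed cone defined by the non-strict versions of the inequalities leading to that exit within the block. The outcomes of the tests determine a vector $\zeta$ with $|\zeta_{j^*}|=1$ such that
$$
\Big\|\frac z{|z_{j^*}|}-\zeta\Big\|\le\sqrt d\,2^{-\ell}\le\frac1{3\sqrt n}<\mu\|\zeta\|\qquad\forall\,z\in Z\setminus\{0\}.
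$$
For $h\in R(\zeta)$ put $\sigma_h=\operatorname{sgn}\langle Th,\zeta\rangle$. Then
$$
\sigma_h\langle Th,z\rangle>0\qquad\forall\,h\in R(\zeta),\ z\in Z\setminus\{0\}. \tag{5}
$$
Give this exit the state $F\setminus R(\zeta)$, with the new signs added to the old ones, and continue.

By Lemma 4, each block lowers $\Phi$ by at least $1/2$. A path therefore contains at most $2\Phi(H)\le2n(1+2\ln k)$ blocks. This proves the depth bound and (a).

Inequality (5) remains true when $Z$ is defined by sufficiently small perturbations of the tests. Otherwise, unit vectors violating it for perturbations tending to zero would have a limit point in the original $Z$ that violates (5). There are finitely many exits, so one $\eta$ works for all of them. By induction along its path in the perturbed tree, a regular point lies in the set $U$ of each state that it reaches. The claim now gives (4). ∎

To turn the tests into entries of a saddle representation, we need every point to stay away from the test hyperplanes. No single tree ensures this, but a majority of $2n+1$ perturbed copies does. The majority argument is in the spirit of the coverings used for Kolmogorov's superposition theorem (see [16]).

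**Theorem 4.** *Every piecewise linear function $p:\mathbb R^n\to\mathbb R$ with $k\ge2$ gradients satisfies*
$$
1+\log_6k\ \le\ w(p)\ \le\ 10\,n^3\log_2(24n)\,\log_2k .
$$
*The upper bound holds for a saddle representation with finite index sets.*

*Proof.* The lower bound is contained in Theorem 3.

For the upper bound, take $2n+1$ disjoint copies of the tree of Lemma 5. At each inner node $v$ of each copy, independently replace the test vector by a uniformly random point of the open $\eta$-ball around it in $V_v$. We keep the notation $q_v$ for the new vectors.

A proper subspace of $V_v$ has measure zero in $V_v$. So, with probability one, for every inner node $v$ and every set $W$ of other inner nodes from any of the copies,
$$
q_v\in\operatorname{span}\{q_u\mid u\in W\}\quad\Longrightarrow\quad V_v\subset\operatorname{span}\{q_u\mid u\in W\}. \tag{6}
$$
Fix such a choice. In particular, all $q_v$ are nonzero. There are finitely many pairs $(v,W)$, so there is $\Lambda>0$ such that, whenever the inclusion in (6) holds,
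$$
\|x\|_{V_v}\le\Lambda\max_{u\in W}|\langle q_u,x\rangle|\qquad\forall\,x\in\mathbb R^n. \tag{7}
$$

Put $\delta=1/(2\Lambda)$. Call an inner node $v$ *critical* for $x$ if $|\langle q_v,x\rangle|<\delta\|x\|_{V_v}$. We claim that each $x$ has at most $n$ critical nodes in all the copies together.

If not, choose a minimal set of critical nodes whose test vectors are linearly dependent. Let $v$ be a member with the largest value of $\|x\|_{V_v}$, and let $W$ consist of the other members. By minimality, $q_v$ lies in the span of the vectors $q_u$, $u\in W$. Then (6) and (7) give
$$
0<\|x\|_{V_v}\le\Lambda\delta\max_{u\in W}\|x\|_{V_u}\le\tfrac12\|x\|_{V_v},
$$
a contradiction.

For each regular $x$ we can therefore select $n+1$ copies that contain no node critical for $x$. We build sets $A(x)$ and $B(x)$ from the paths of $x$ in these copies. At an inner node $v$ of such a path, let $\epsilon=1$ if the path turns right and $\epsilon=-1$ otherwise. Put
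$$
g_v-\epsilon\frac\Delta\delta q_v\ \text{ into }A(x),\qquad g_v+\epsilon\frac\Delta\delta q_v\ \text{ into }B(x).
$$
At the leaf $v$ of each path, put $g_v$ into both sets. Each set has at most $(n+1)(D+1)$ elements. At the inner nodes used we have $\epsilon\langle q_v,x\rangle\ge\delta\|x\|_{V_v}$, so (4) gives
$$
\varphi_{A(x)}(x)\le p(x)\le\psi_{B(x)}(x). \tag{8}
$$

Let $x$ and $y$ be regular. Each has selected $n+1$ of the $2n+1$ copies, so they have a selected copy in common. If their paths in it end at the same leaf $v$, then $g_v\in A(x)\cap B(y)$. Otherwise the paths separate at an inner node, where they have opposite values of $\epsilon$. The vector put into $A(x)$ at that node is the vector put into $B(y)$. Thus the families $\{A(x)\}$ and $\{B(y)\}$ are cross-intersecting.

Both families contain only finitely many distinct sets, and regular points are dense. So (8) implies (1) on all of $\mathbb R^n$ by continuity. Lemma 1 gives a finite saddle representation of width at most $(n+1)(D+1)$.

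Finally, $\ell+2\le\log_2(24n)$ and $1+2\ln k\le2.39\log_2k$. Hence $D+1\le5n^2\log_2(24n)\log_2k$, and $n+1\le2n$ gives the stated bound. ∎

**Remark 2.** The previously known forms cannot give Theorem 4. If $a_{is}=b_s-c_i$, as in [10, Theorems 3 and 4], and the width is $r$, then there are at most $r$ distinct vectors $b_s$ and at most $r$ distinct vectors $c_i$. Every gradient is an entry, so $r\ge\sqrt k$. If all entries are required to be gradients and $p$ is sublinear, each row must contain all $k$ of them. Indeed, the convex hull of a row must contain the subdifferential of $p$ at the origin, whose vertices are the gradients.

The lower bound in Theorem 4 does not involve the dimension. Our last result shows that the upper bound must involve it.

**Theorem 5.** *Let $n=d+1\ge2$ and $m\ge2$ be integers. The piecewise linear function*
$$
p(x_0,x_1,\dots,x_d)=\max_{1\le j\le d}\ \min_{t\in\{1,\dots,m\}}|x_j-tx_0|
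$$
*has at most $2dm$ gradients, and*
$$
w(p)\ge\frac{(n-1)\log_2m}{\log_2(6n)} .
$$
*Consequently, if $w(p)\le c_n\log_2k(p)$ for all nonlinear piecewise linear functions on $\mathbb R^n$, then $c_n\ge(n-1)/\log_2(6n)$.*

*Proof.* The function is built by maxima and minima from the $2dm$ linear functions $\pm(x_j-tx_0)$. It is nonnegative, and its zero set in the hyperplane $x_0=1$ is $\Gamma=\{1\}\times\{1,\dots,m\}^d$.

Take a saddle representation of width $w=w(p)$, and let $u\in\Gamma$. By (3), some set $A_i\cap K$ satisfies $\varphi_{A_i\cap K}(u)=0$. This set meets every column. Let $X_u$ be a minimal subset of it that still meets every column. Then
$$
|X_u|\le w,\qquad\varphi_{X_u}\ge p,\qquad\varphi_{X_u}(u)=0 .
$$
The convex set $\{x\mid x_0=1,\ \varphi_{X_u}(x)\le0\}$ contains $u$ and lies in the finite set $\Gamma$, so it equals $\{u\}$.

It follows that for every $y\ne0$ with $y_0=0$, some $a\in X_u$ has $\langle a,u\rangle=0$ and $\langle a,y\rangle>0$. In other words, the vectors of $X_u$ orthogonal to $u$, projected onto the last $d$ coordinates, positively span $\mathbb R^d$. By Proposition 3, a subset $C_u$ of at most $2d$ of them has the same property.

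By minimality of $X_u$, for each $a\in C_u$ there is a column $B_{u,a}$ with $B_{u,a}\cap X_u=\{a\}$. Put
$$
Y_u=\bigcup_{a\in C_u}\big(B_{u,a}\setminus\{a\}\big).
$$
Then $|Y_u|\le2dw$ and $X_u\cap Y_u=\emptyset$.

Let $v\in\Gamma$ with $v\ne u$. Some $a\in C_u$ satisfies $\langle a,v\rangle=\langle a,v-u\rangle>0$, so $a\notin X_v$. Since $X_v$ meets $B_{u,a}$, it meets $Y_u$. Proposition 2 now gives
$$
m^d\le\binom{(2d+1)w}{w}\le\big(e(2d+1)\big)^w\le(6n)^w .
$$
This is the required bound. The last assertion follows by letting $m\to\infty$. ∎

## 4 Conclusions

Every continuous p.h. function on $\mathbb R^n$ has a saddle representation whose rows and columns are finite sets. For Lipschitz continuous functions, the entries can also be bounded by any number larger than the Lipschitz constant. Finite width is possible exactly for piecewise linear functions. In a fixed dimension, the least width of each such function with $k\ge2$ gradients is of order $\log k$.

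Two questions remain open. The best coefficient of $\log k$ lies between the orders $n/\log n$ and $n^3\log n$, and we have not determined it. Also, Theorem 4 gives no bound on the entries in terms of the Lipschitz constant, and we do not know whether logarithmic width is compatible with such a bound.
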